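\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\newcommand{\tw}{\tau_{\mathsf{warm}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}

\title{A Short Proof of the Regret Bounds for Multi-task\\
Linear-Quadratic Adaptive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fleet of $H$ linear systems whose dynamics lie in a common
$d_\theta$-dimensional subspace can learn that subspace jointly while each
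member regulates itself. Lee, Toso, Zhang, Anderson and Matni gave an algorithm
for this problem with per-agent regret $\tilde O(\sqrt{T/H})$ when the
task-specific parameters are easy to identify, and
$\tilde O(\sqrt{d_\theta d_uT}+T^{3/4}/H^{1/5})$ in general. We give one short
proof of both bounds, for the same algorithm and exploration schedules. It rests
on an exact identity for the regret, the concentration of one Gram matrix, and a
deterministic contraction inequality. No mixing argument or self-normalized
martingale bound is needed. We also make explicit two requirements that the
original statements leave implicit, and show that they cannot be dropped.
\end{abstract}

\section{Introduction}

Robots in a fleet differ from one another, but their dynamics are usually built
from the same few ingredients. If the fleet learns these ingredients during
operation, each robot has only a few coefficients left to find alone. The basic
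model of this situation is linear-quadratic adaptive control of $H$ unknown
systems
\[
x_{t+1}=A_\star x_t+B_\star u_t+w_t
\]
whose matrices $[A_\star\ B_\star]$ are combinations of $d_\theta$ unknown basis
matrices. Lee et al.\ \cite{LTZAM} showed that communication lowers the regret of
every agent in this model. Their proof is long, and much of it is carried by two
earlier papers. We ask two questions:
\begin{itemize}
\item Which facts about a closed-loop trajectory do the regret bounds need?
\item Why does averaging over agents help, when each local estimate is biased and
may be computed with almost no exploration?
\end{itemize}

\subsection{Related Work}

\noindent\textbf{Multi-Task Adaptive Control: }
The algorithm and the two regret bounds are due to \cite{LTZAM}, which contains
the only proof of them that we know. That proof takes a misspecified
least-squares theorem and lemmas on covariances, states and costs from
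\cite{LRM}. It adapts from \cite{ZTAM} separate bounds on a contraction factor, a
noise term and a QR factor, derived for independent data and transferred by
mixing. It then runs one induction for each theorem. We use none of these
intermediate results. Later work treats clustered and adversarial fleets without
a common representation \cite{FTA}.

\medskip\noindent\textbf{Multi-Task Learning and Identification: }
The shared-basis model appears in \cite{MFTM}, and the representation update is
the \texttt{DFW} method of \cite{ZTAM}. As in \cite{CHMS,ZTAM}, we study the
update by projecting it onto the complement of the true subspace. Applying the
Hanson--Wright inequality to a whole trajectory is a known technique \cite{JP}.
The $O(1/n)$ bias of autoregressive estimates is classical \cite{MP}, as is the
use of a sign symmetry to show that an estimator is centered \cite{Kak}.

\medskip\noindent\textbf{Regret Analysis of Adaptive Control: }
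The doubling epochs, the abort rule and the division into success and failure
events follow \cite{CCK,LRM}. The regret identity is the classical completion of
squares \cite{Ast}; see \cite{FGKM,ZS} for its use in learning. Common Lyapunov
functions for nearly optimal gains appear in \cite{SF}, and Liu \cite{Liu}
combines one with the identity for a single structured system. Like
\cite{LTZAM}, we quote the single-system Riccati perturbation bound of \cite{SF}.

\subsection{Contribution}

We prove both regret bounds of \cite{LTZAM} with a single induction. Apart from
textbook facts, we quote only the perturbation bound just mentioned and the
Hanson--Wright inequality. Three observations shorten the argument.
\begin{itemize}
\item \emph{One Gram matrix controls every regression.} We regress on the state
and the unscaled exploration noise, which are well conditioned at every
exploration level. Reversing the sign of that noise shows that the bias of least
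squares on $n$ samples is $\tilde O(1/n)$, \emph{however small the exploration
is}. Averaging over agents then needs only the scalar Hoeffding inequality.
\item \emph{The QR factor need not be estimated.} Subspace distance is a maximum
of ratios. Comparing numerator and denominator at the same vector gives the
contraction in a few deterministic lines.
\item \emph{Expected regret is bounded by a sum of squares.} The same Gram matrix
bounds this sum pathwise, and changes of controller produce no boundary terms.
\end{itemize}
The proof also removes a factor $\log^2T$ from one term. With a retuned schedule,
it improves $T^{3/4}/H^{1/5}$ to $T^{2/3}/H^{1/3}$.

\medskip\noindent\textbf{Notation: }
We write $\norm\cdot$ for the Euclidean and spectral norms, $\norm\cdot_F$ for the
Frobenius norm, and $\norm x_M^2=x^\top Mx$. Vertical stacking is $[a;b]$. The
symbol $\lesssim$ hides a universal constant. The letter $C$ denotes a positive
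quantity, possibly different at each use, bounded by a universal polynomial in
the parameters $\sigma,P,\Psi,d_x,d_u,N,\eta$ defined below. We set
$d_z=d_x+d_u$ and $\ell=\log(HT)$, and take $T\ge3$. The agent index is dropped
when only one agent is involved.

\section{Problem Formulation}

\subsection{System and Data Assumptions}

Agent $h\in\{1,\dots,H\}$ has state in $\R^{d_x}$, input in $\R^{d_u}$, and
dynamics
\[
x^{(h)}_{t+1}=A^{(h)}_\star x^{(h)}_t+B^{(h)}_\star u^{(h)}_t+w^{(h)}_t,
\qquad x_1^{(h)}=0 .
\]
The noise entries are independent across coordinates, times and agents. Each
entry $w$ has mean zero and variance one, and satisfies
$\E e^{\lambda w}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$, where
$\sigma\ge1$. The shared structure is
\[
m_h\triangleq\vc[A^{(h)}_\star\ B^{(h)}_\star]=\Phi_\star\theta^{(h)}_\star ,
\]
where $\Phi_\star\in\R^{d_xd_z\times d_\theta}$ has orthonormal columns. We call
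any such matrix a \emph{representation}. Let $\lambda_-$ and $\lambda_+$ be the
extreme eigenvalues of $\frac1H\sum_h\theta_\star^{(h)}\theta_\star^{(h)\top}$,
and let $\kappa=\lambda_+/\lambda_-$.

\subsection{Control Objective}

The stage cost is $c(x,u)=\norm x_Q^2+\norm u^2$ with $Q\succeq I$. A stabilizing
gain $K$, with closed loop $A_K=A_\star+B_\star K$, has average cost
$\cJ(K)=\tr P_K$, where
\[
P_K=Q+K^\top K+A_K^\top P_KA_K .
\]
Let $K_\infty(A,B)$ be the optimal gain for $(A,B)$. Put
$K_\star=K_\infty(A_\star,B_\star)$ and $P_\star=P_{K_\star}$, so that
$P_\star\preceq P_K$. The regret of agent $h$ is
\[
\cR_T^{(h)}=\sum_{t=1}^Tc(x_t^{(h)},u_t^{(h)})-T\cJ^{(h)}(K_\star^{(h)}).
\]

\begin{lemma}[Theorem 3 of \cite{SF}]\label{lem:sf}
Let $\varepsilon=\norm{[\hat A\ \hat B]-[A_\star\ B_\star]}_F$. If
$\varepsilon^2\le\norm{P_\star}^{-10}/3000$, then
$\hat K=K_\infty(\hat A,\hat B)$ is well defined and stabilizing, and
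$\cJ(\hat K)-\cJ(K_\star)\le142\norm{P_\star}^8\varepsilon^2$.
\end{lemma}

\subsection{Algorithm Description}

The algorithm of \cite{LTZAM} starts from stabilizing gains
$\hat K^{(h)}_1=K_0^{(h)}$ and a representation $\hat\Phi_1=\Phi_0$. Let
$\tau_0=0$, $\tau_k=2^{k-1}\tau_1$ and $T=\tau_{k_{\rm fin}}$. Epoch $k$ consists
of the times $\tau_{k-1}<t\le\tau_k$. With $z_t=[x_t;u_t]$, let
$\mathtt{LS}(\Phi)$ be the least-norm minimizer over $\theta$ of
\[
\mathcal L(\Phi,\theta)=\tfrac12\sum_t\norm{x_{t+1}-\vc^{-1}(\Phi\theta)z_t}^2 ,
\]
the sum running over a specified stretch of one agent's data. Each epoch has
three parts.
\begin{enumerate}
\item \textbf{Data collection.} Each agent plays $u_t=\hat K_kx_t+\sigma_kg_t$
with independent $g_t\sim\mathcal N(0,I)$. If it finds beforehand that
$\norm{x_t}^2\ge x_b^2\log T$ or $\norm{\hat K_k}\ge K_b$, it aborts and uses
$u_t=K_0x_t$ from then on.
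\item \textbf{Controller update.} Each agent computes
$\hat\theta=\mathtt{LS}(\hat\Phi_k)$ on the first half of the epoch. It sets
$\hat K_{k+1}=K_\infty(\vc^{-1}(\hat\Phi_k\hat\theta))$.
\item \textbf{Representation update.} The second half is cut into $2N$ segments of
equal length, discarding any remainder. Then $N$ \texttt{DFW} steps, each using
the next two segments, lead from $\hat\Phi_k$ to $\hat\Phi_{k+1}$. In a step from
$\Phi$, agent $h$ computes $\hat\theta_h=\mathtt{LS}(\Phi)$ on the first segment.
The second segment gives
\begin{equation}\label{eq:dfw}
\bar\Phi=\Phi-\frac\eta H\sum_h
\Big(\sum_tz_t^{(h)}z_t^{(h)\top}\otimes I\Big)^{-1}
\nabla_\Phi\mathcal L^{(h)}(\Phi,\hat\theta_h).
\end{equation}
The next iterate $\Phi_+$ is the orthonormal factor in a thin QR decomposition of
$\bar\Phi$.
\end{enumerate}
Our analysis does not depend on whether an abort stops one agent or the whole
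fleet.

\subsection{Representation Error Guarantees}

The error of a representation is the subspace distance
\[
d(\Phi)=\norm{(I-\Phi_\star\Phi_\star^\top)\Phi}
=\norm{(I-\Phi\Phi^\top)\Phi_\star}.
\]

\begin{assumption}\label{as:dfw}
We have $\lambda_->0$, $0<\eta\le0.956/\lambda_+$ and $\rho^N\le\frac12$, where
$\rho=1-0.897\eta\lambda_-$.
\end{assumption}

Let $m_h+\xi_h$ be the unconstrained least-squares estimate of $m_h$ on the second
segment. By its normal equations, \eqref{eq:dfw} reads
\begin{equation}\label{eq:dfw2}
\bar\Phi=\Phi-\frac\eta H\sum_h(\Phi\hat\theta_h-m_h)\hat\theta_h^\top+\eta Z,
\qquad Z=\frac1H\sum_h\xi_h\hat\theta_h^\top .
\end{equation}
The following deterministic fact is proved in Appendix~\ref{app:prelim}.

\begin{lemma}[Contraction]\label{lem:dfw}
Under Assumption~\ref{as:dfw}, if
$\frac1H\sum_h\norm{\Phi\hat\theta_h-m_h}^2\le\lambda_-/2500$, then
\[
d(\Phi_+)\le\rho\,d(\Phi)+4\eta\norm Z .
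\]
\end{lemma}

On a segment of length $n$, each $\xi_h$ has size $\tilde O(1/(\sigma_k\sqrt n))$,
which can far exceed one when $H$ is large. Its bias is only $\tilde O(1/n)$
(Lemma~\ref{lem:bias}). This is why the average $Z$ is small.

\section{Regret Analysis}

Set
\[
P=\max_h\norm{P^{(h)}_{K_0^{(h)}}},\qquad
\Psi=\max_h\max\{1,\norm{B_\star^{(h)}}\},\qquad
a_k=\rho^{(k-1)N}d(\Phi_0).
\]
Each of the two settings below has an \emph{excitation level} $e_k$. In terms of
it, they share the following assumptions.

\begin{assumption}\label{as:abort}
$K_b\ge\sqrt P$ and
$x_b\ge400P^2\Psi\sigma\sqrt{d_z\max\{1,\frac{\log H}{1000\log T}\}}$.
\end{assumption}

\begin{assumption}\label{as:init}
$d(\Phi_0)\le e_1/(C_\gamma x_b^2P^5\sqrt\kappa)$ for a sufficiently large
universal constant $C_\gamma$.
\end{assumption}

\subsection{Not Easily Identifiable}

With no further assumption on $\Phi_\star$, excitation comes from the injected
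noise, and we set $e_k=\sigma_k^2$.

\begin{theorem}\label{thm:hard}
Let Assumptions~\ref{as:dfw}--\ref{as:init} hold, and let
\[
\sigma_k^2=\max\Big\{\tau_k^{-1/4}H^{-1/5},\ \sqrt{d_\theta/(d_u\tau_k)},\ a_k\Big\}.
\]
There is a $C$ such that, if $\tau_1=\tw\log^9T$ with $\tw\ge C\log^6(3H)$, then
for every $h$
\[
\E\cR_T^{(h)}\le c_0\log^9T+c_1\sqrt{d_\theta d_uT}
+C\,\frac{T^{3/4}}{H^{1/5}}\log^2(HT),
\]
where $c_0=C\big(\tw\log(3H\tw)+x_b^2K_b^2\big)$ and $c_1\lesssim P^{11}\Psi^4$.
The statement remains true with $(\tau_kH)^{-1/3}$ in place of
$\tau_k^{-1/4}H^{-1/5}$ and $T^{2/3}/H^{1/3}$ in place of $T^{3/4}/H^{1/5}$.
\end{theorem}

\subsection{Easily Identifiable}

Now the process noise alone excites the task-specific parameters, in the following
sense, and we set $e_k=\alpha^2$.

\begin{assumption}\label{as:pe}
For some $\alpha\ge1/(3P^{3/2})$, every $h$, and
$K\in\{K_0^{(h)},K_\star^{(h)}\}$,
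\[
\Phi_\star^\top\big([I;K][I;K]^\top\otimes I_{d_x}\big)\Phi_\star\succeq\alpha^2I .
\]
\end{assumption}

\begin{theorem}\label{thm:easy}
Let Assumptions~\ref{as:dfw}--\ref{as:pe} hold, and let
$\sigma_k^2=\max\{(\tau_kH)^{-1/2},a_k\}$. There is a $C$ such that, if
$\tau_1=\tw\log^4T$ with $\tw\ge C\log^4(3H)$, then for every $h$
\[
\E\cR_T^{(h)}\le c_0\log^4T+C\sqrt{T/H}\,\log^2(HT),
\]
with $c_0$ as in Theorem~\ref{thm:hard}.
\end{theorem}

\subsection{Comparison with the Original Statements}

Theorems~\ref{thm:hard} and~\ref{thm:easy} are the regret theorems of Section~III
of \cite{LTZAM} (arXiv version). Where conventions vary in that paper, we take the
epoch endpoints from its algorithm, and the normalizations of $\mathcal L$,
$\eta$, $\rho$ and $\kappa$ from its appendix. Our condition on $\Phi_0$ is
weaker: it follows from the conditions $d(\Phi_0)\le\gamma_1$ and
$d(\Phi_0)\le\gamma_2$ there, and those involving $\beta_1,\beta_2$ are not needed.
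We display two requirements that the original proof uses but the original
statements omit. Neither can be dropped.

\medskip\noindent\textbf{The constants depend on the \texttt{DFW} parameters.}
The burn-in conditions in the appendix of \cite{LTZAM} involve $N$ and
$1/\lambda_-$. We use $N$ and $\eta$, which is equivalent because
$1/(2N)\le\eta\lambda_-\le1$. In particular, $\eta=O(1)$ whenever $\lambda_+$ is
bounded below. The burn-in must depend on $N$ for the segments to be nonempty.

To see that $\eta$ is needed, take scalar systems with Gaussian noise, $Q=1$,
$K_0=0$ and $H=\lceil T^{1/4}\rceil$. Let agent~1 have parameters within $T^{-1/4}$
of $(\frac12,\frac12)$, and let all others have parameters $(0,0)$. For large $T$,
Assumptions~\ref{as:dfw}--\ref{as:pe} hold with $\Phi_0=[1;1]/\sqrt2$, $\eta=H$,
$N=2$, $\alpha=\frac13$ and fixed $x_b,K_b$. If Theorem~\ref{thm:easy} held with
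constants free of $\eta$, we could take $\tau_1$ polylogarithmic in $T$. Then
$\sigma_k^2=(\tau_kH)^{-1/2}$ would not depend on the unknown parameters. By
simulating the other agents, agent~1 would attain regret $\tilde O(T^{3/8})$ alone.
But the minimax regret on this neighborhood is of order $\sqrt T$
\cite[Theorem 1 and Corollary 2]{Liu}; see also \cite{SF}.

\medskip\noindent\textbf{The abort threshold grows for very large fleets.}
For $H\le T^{1000}$, Assumption~\ref{as:abort} is exactly the assumption of
\cite{LTZAM}, whose proof uses $\log(3HT)\lesssim\log T$ to rule out aborts.
Suppose instead that $x_b$ stays fixed, $H=\lceil T^{x_b^2+1}\rceil$, and the noise
is Gaussian. Each agent aborts at time~2 with probability at least $T^{-x_b^2}$, so
some agent does with probability at least $1-e^{-T}$. A fleet-wide abort then gives
linear regret whenever $K_0\ne K_\star$. An individual abort makes that agent's Gram
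matrix singular and leaves \eqref{eq:dfw} undefined.

\section{Conclusion}

The regret bounds for shared-representation adaptive control follow from the
concentration of one Gram matrix, a sign symmetry, and elementary linear algebra.
With a retuned schedule, the same proof lowers the exponent in the general setting
from $3/4$ to $2/3$. We do not know whether this algorithm can reach $1/2$ there.

\appendix

\section{Outline for the Proofs of Theorems \ref{thm:hard} and \ref{thm:easy}}

Appendix~\ref{app:prelim} treats one controller, one window of data and one
\texttt{DFW} step. Appendix~\ref{app:success} chains these together on a success
event, and Appendix~\ref{app:sum} sums the regret. The two theorems differ only in
the values of $\sigma_k$ and $e_k$.

We first record some bounds on constants. For $K\in\{K_0,K_\star\}$, the Lyapunov
equation gives $1+\norm K^2\le P$ and $\norm{A_K}^2\le P$. Hence $\alpha^2\le P$ and
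$\norm{A_\star}\le2\Psi\sqrt P$. Bernoulli's inequality gives
$\frac12\ge\rho^N\ge1-N\eta\lambda_-$. Therefore
\begin{equation}\label{eq:const}
\norm{m_h}^2\le5d_xP\Psi^2,\qquad d_\theta\le d_z^2,\qquad
1/\lambda_-\le2N\eta,\qquad\kappa\le2N .
\end{equation}

We use the Hanson--Wright inequality \cite[Theorem 1.1]{RV} in the following form.
If $\omega$ has independent, centered, $\sigma^2$-sub-Gaussian entries, $M$ is a
fixed square matrix and $u>0$, then with probability at least $1-2e^{-u}$,
\[
|\omega^\top M\omega-\E\,\omega^\top M\omega|
\lesssim\sigma^2\big(\norm M_F\sqrt u+\norm M\,u\big).
\]

\section{Technical Preliminaries}\label{app:prelim}

\subsection{Regret and Stability}

Let $W=I+B_\star^\top P_\star B_\star$. Completing the square in the Riccati equation
gives
\[
c(x,u)+\norm{A_\star x+B_\star u}_{P_\star}^2
=\norm x_{P_\star}^2+\norm{u-K_\star x}_W^2 .
\]
For any causal policy with finite second moments,
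$\E\norm{x_{t+1}}_{P_\star}^2=\E\norm{A_\star x_t+B_\star u_t}_{P_\star}^2+\cJ(K_\star)$.
Summing over $t$ and telescoping from $x_1=0$ yields
\begin{equation}\label{eq:regret}
\E\cR_T+\E\norm{x_{T+1}}_{P_\star}^2=\E\sum_{t=1}^T\norm{u_t-K_\star x_t}_W^2 .
\end{equation}
We may instead average under the stationary law of a stabilizing gain $K$. Its state
covariance is at least $I$, so
\begin{equation}\label{eq:gap}
\norm{W^{1/2}(K-K_\star)}_F^2\le\cJ(K)-\cJ(K_\star).
\end{equation}
Call $K$ \emph{near-optimal} if $\norm{W^{1/2}(K-K_\star)}\le1/(6P^{3/2})$. By
\eqref{eq:gap} and Lemma~\ref{lem:sf}, a model with squared Frobenius error at most
$P^{-11}/6000$ produces a near-optimal gain.

\begin{lemma}[Stability]\label{lem:stab}
If $K=K_0$ or $K$ is near-optimal, then $\norm K<\sqrt P$ and
$\norm{A_K^j}\le\sqrt P(1-\frac1{3P})^j$. A product of $j$ closed-loop matrices that
uses $K_0$ first and near-optimal gains afterwards has norm at most
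$P(1-\frac1{3P})^j$.
\end{lemma}

\begin{proof}
First, $\norm K\le\sqrt{P-1}+1/(6P^{3/2})<\sqrt P$. For $K\in\{K_0,K_\star\}$ we have
$\norm{A_Kx}_{P_K}^2\le\norm x_{P_K}^2-\norm x^2$, so $A_K$ contracts
$\norm\cdot_{P_K}$ by the factor $1-\frac1{2P}$. For near-optimal $K$ we have
$\norm{B_\star(K-K_\star)x}_{P_\star}\le\norm x_{P_\star}/(6P)$, so $A_K$ contracts
$\norm\cdot_{P_\star}$ by the factor $1-\frac1{3P}$. Both norms lie between
$\norm\cdot$ and $\sqrt P\norm\cdot$, and the product switches between them at most
once.
\end{proof}

\subsection{Least Squares Error}

Consider a window of $n\le T$ consecutive steps, relabeled $t=1,\dots,n$, in which
one agent plays $u_t=Kx_t+sg_t$ with $0<s\le1$. Call the window \emph{regular} if $K$
is $K_0$ or near-optimal and
\[
\norm{x_1}\le\bar x\triangleq12P^2\Psi\sigma\sqrt{d_z\ell}.
\]
In this subsection the window is regular, $n\ge C\ell$ for a large enough $C$, and all
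probabilities are conditional on the past at the start of the window.

Split the state according to the source of the noise, as $x_t=p_t+sq_t$, where
\[
p_{t+1}=A_Kp_t+w_t,\quad p_1=x_1,\qquad
q_{t+1}=A_Kq_t+B_\star g_t,\quad q_1=0 .
\]
Write $\av{a,b}=\frac1n\sum_ta_tb_t^\top$, and put $f_t=[p_t;q_t;g_t;w_t]$,
$y_t=[x_t;g_t]$ and $\Gamma=\E\av{y,y}$. Then
\[
z_t=Ly_t,\qquad L=\begin{bmatrix}I&0\\K&sI\end{bmatrix},\qquad
\norm L\le2\sqrt P,\qquad\norm{L^{-1}}\le2\sqrt P/s .
\]
By independence, $\E\av{f,f}$ is block diagonal.

\begin{lemma}[Gram matrix]\label{lem:gram}
For some $\delta=C\sqrt{\ell/n}$, the event
$\cG=\{\norm{\av{f,f}-\E\av{f,f}}\le\delta\}$ has probability at least
$1-(HT)^{-4}$. Moreover $0.9I\preceq\Gamma\preceq7P^2\Psi^2I$, and on $\cG$
\[
\av{y,y}\succeq\tfrac12\Gamma,\qquad
\tfrac12I\preceq\av{y,y}\preceq8P^2\Psi^2I,\qquad\norm{\av{f,f}}\le C .
\]
These bounds also hold for $s=0$, on the same event.
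\end{lemma}

\begin{proof}
Let $\omega$ collect the entries of $w$ and $g$ in the window. Each coordinate of
$f$, viewed as a vector in $\R^n$, has the form $b+M\omega$. By
Lemma~\ref{lem:stab}, the transient satisfies $\norm b^2\le C\ell$, and the
convolution satisfies $\norm M\le\Psi\sum_j\norm{A_K^j}\le C$. An entry of
$n\av{f,f}$ is thus a constant plus
\[
\omega^\top M^\top M'\omega+(M^\top b'+M'^\top b)^\top\omega ,
\]
with $\norm{M^\top M'}\le C$ and $\norm{M^\top M'}_F\le C\sqrt n$. Apply
Hanson--Wright to the first term and the sub-Gaussian tail bound to the second. With
probability at least $1-(HT)^{-4}$, all entries are then within
$C(\sqrt{n\ell}+\ell)$ of their means. This is the first claim.

Next, $\E p_tp_t^\top\succeq I$ for $t\ge2$, and $\sum_j\norm{A_K^j}^2\le3P^2$. Hence
\[
(1-\tfrac1n)I\preceq\E\av{p,p}\preceq3P^2(1+\bar x^2/n)I,\qquad
\E\av{q,q}\preceq3P^2\Psi^2I .
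\]
This bounds $\E\av{f,f}$ and
$\Gamma=\operatorname{diag}(\E\av{p,p}+s^2\E\av{q,q},\,I)$. The rest follows because
$\norm{\av{y,y}-\Gamma}\le2\delta\le0.2$ on $\cG$.
\end{proof}

\begin{lemma}[Fit within a representation]\label{lem:ls}
Let $\Phi$ be a representation known at the start of the window. Let $e=s^2$; if
Assumption~\ref{as:pe} holds and $d(\Phi)\le\alpha/(8\sqrt P)$, we may take
$e=\alpha^2$ instead. On $\cG$, the estimate $\hat\theta=\mathtt{LS}(\Phi)$ satisfies
\[
\norm{\Phi\hat\theta-m}^2\lesssim
\frac Pe\Big(P^3\Psi^2\norm m^2d(\Phi)^2+\nu\Big),
\]
where the random variable $\nu$ obeys $0\le\nu\le C\ell/n$ and
$\E\nu\le2d_\theta/n$.
\end{lemma}

\begin{proof}
Let $\Sigma=\av{z,z}\otimes I$ and $\Lambda=\Phi^\top\Sigma\Phi$. On $\cG$ we have
$\norm\Sigma\le32P^3\Psi^2$, and we claim that $\lambda_{\min}(\Lambda)\ge e/(32P)$.
For a unit vector $v$ and $X=\vc^{-1}(\Phi v)$,
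\[
v^\top\Lambda v=\tr(X\av{z,z}X^\top)\ge\tfrac12\norm{XL}_F^2\ge s^2/(8P).
\]
For $e=\alpha^2$, choose $K'\in\{K_0,K_\star\}$ with $\norm{K-K'}\le\alpha/2$.
Projecting $\vc X$ onto the range of $\Phi_\star$ moves it by at most $d(\Phi)$, so
\[
\norm{XL}_F\ge\norm{X[I;K']}_F-\tfrac\alpha2
\ge\alpha(1-d(\Phi))-\sqrt P\,d(\Phi)-\tfrac\alpha2\ge\tfrac\alpha4 .
\]
This proves the claim.

Write $m=\Phi\theta+r$ with $\Phi^\top r=0$, so that $\norm r\le d(\Phi)\norm m$. The
normal equations are $\Lambda(\hat\theta-\theta)=\Phi^\top\Sigma r+b$, where
$b=\Phi^\top\vc\av{w,z}$. Set $\nu=b^\top\Lambda^{-1}b$ on $\cG$ and $\nu=0$
elsewhere. The matrix $\Lambda^{-1/2}\Phi^\top\Sigma^{1/2}$ has orthonormal rows. On
$\cG$ this gives both
\[
\norm{\Phi\hat\theta-m}^2\le\norm r^2
+\frac{2\norm\Sigma\norm r^2+2\nu}{\lambda_{\min}(\Lambda)}
\le\frac{3\norm\Sigma\norm r^2+2\nu}{\lambda_{\min}(\Lambda)}
\]
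and
\[
\nu\le\tr\big(\av{w,z}\av{z,z}^{-1}\av{z,w}\big)
=\tr\big(\av{w,y}\av{y,y}^{-1}\av{y,w}\big)\le C\delta^2 .
\]
Finally, $b$ is an average of martingale differences, so $\E bb^\top=\E\Lambda/n$.
Since $\Lambda\succeq\frac12\E\Lambda$ on $\cG$, we get
$\E\nu\le2\,\E\,b^\top(\E\Lambda)^{-1}b=2d_\theta/n$.
\end{proof}

\begin{lemma}[Bias of the unconstrained fit]\label{lem:bias}
The error $\xi=\vc(\av{w,z}\av{z,z}^{-1})$ satisfies
\[
\norm{\xi\one_\cG}\le\frac Cs\sqrt{\frac\ell n},\qquad
\norm{\E[\xi\one_\cG]}\le\frac{C\ell}n .
\]
\end{lemma}

\begin{proof}
On $\cG$, let $Y=[U\ V]=\av{w,y}\av{y,y}^{-1}$, with blocks corresponding to $x$ and
$g$. Then $\norm Y\le4\delta$ and
\[
\vc^{-1}\xi=YL^{-1}=[\,U-s^{-1}VK\quad s^{-1}V\,],
\]
which gives the first bound. For the second, it suffices to show that
$\norm{\E[U\one_\cG]}\le C\delta^2$ and $\norm{\E[V\one_\cG]}\le Cs\delta^2$.

For $U$, use the identity $Y\Gamma=\av{w,y}-Y(\av{y,y}-\Gamma)$. The last term has
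norm at most $8\delta^2$ on $\cG$. The matrix $\av{w,y}$ is centered with
$\E\norm{\av{w,y}}_F^2\le C$, so by Cauchy--Schwarz
\[
\norm{\E[\av{w,y}\one_\cG]}=\norm{\E[\av{w,y}\one_{\cG^c}]}\le C(HT)^{-2}\le C/n .
\]
Hence $\norm{\E[Y\one_\cG]}\le C\delta^2$.

For $V$, define $Y^0=[U^0\ V^0]$ in the same way from $y^0_t=[p_t;g_t]$. Reversing
the signs of all $g_t$ in the window preserves the law of the data and maps
$(p,q,g,w)$ to $(p,-q,-g,w)$. It conjugates $\av{f,f}-\E\av{f,f}$ by an orthogonal
matrix, so it preserves $\cG$. It also maps $V^0$ to $-V^0$. Therefore
$\E[V^0\one_\cG]=0$.

It remains to compare $V$ with $V^0$ on $\cG$. Since $y-y^0=s[q;0]$, the identity
\[
(Y-Y^0)\av{y,y}=\av{w,y-y^0}-Y^0\big(\av{y,y}-\av{y^0,y^0}\big)
\]
gives $\norm{U-U^0}\le Cs\delta$. The $g$-columns of the two normal equations read
\[
U\av{x,g}+V\av{g,g}=\av{w,g}=U^0\av{p,g}+V^0\av{g,g},
\]
and so
\[
(V-V^0)\av{g,g}=-(U-U^0)\av{p,g}-sU\av{q,g}.
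\]
Both $\av{p,g}$ and $\av{q,g}$ have norm at most $\delta$, and
$\av{g,g}\succeq\frac12I$. Thus $\norm{V-V^0}\le Cs\delta^2$.
\end{proof}

\subsection{Contraction of the Representation Update}

\begin{proof}[Proof of Lemma~\ref{lem:dfw}]
Put $\epsilon=\eta\norm Z$. Since $d(\Phi_+)\le1$, we may assume that
$\epsilon\le\frac14$. Let $\Theta$ and $M$ have columns $\hat\theta_h/\sqrt H$ and
$m_h/\sqrt H$, and let $F=\Phi\Theta-M$. Then
\[
\bar\Phi=\Phi-\eta F\Theta^\top+\eta Z,\qquad\norm F\le0.02\sqrt{\lambda_-}.
\]
By Weyl's inequality, the singular values of $\Theta$ lie in
$[0.98\sqrt{\lambda_-},1.02\sqrt{\lambda_+}]$. So $S=\eta\Theta\Theta^\top$ satisfies
$\mu I\preceq S\preceq I$ with $\mu=0.96\eta\lambda_-$.

Fix a unit vector $v$ and let $\mu_v=v^\top Sv\in[\mu,1]$. Since
$\norm F\le\norm{\Theta^\top v}/49$,
\[
\norm{\bar\Phi v}\ge1-\mu_v/49-\epsilon\ge\tfrac12 .
\]
On the other hand,
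\[
\norm{(I-S)v}\le\sqrt{(1-\mu)(1-\mu_v)}\le1-\frac{\mu+\mu_v}2
\le1-\frac{48\mu}{49}-\frac{\mu_v}{49}\le\rho\Big(1-\frac{\mu_v}{49}\Big),
\]
where the last step uses $1-48\mu/49\le\rho\le1$. Let
$\Pi=I-\Phi_\star\Phi_\star^\top$. As $\Pi M=0$, we have
$\Pi\bar\Phi=\Pi\Phi(I-S)+\eta\Pi Z$. The last two displays then give
\[
\norm{\Pi\bar\Phi v}\le\rho\,d(\Phi)\big(\norm{\bar\Phi v}+\epsilon\big)+\epsilon
\le\big(\rho\,d(\Phi)+4\epsilon\big)\norm{\bar\Phi v}.
\]
The matrices $\Phi_+$ and $\bar\Phi$ have the same range, so
$d(\Phi_+)=\max_v\norm{\Pi\bar\Phi v}/\norm{\bar\Phi v}$.
\end{proof}

\section{High Probability Bound on the Success Event}\label{app:success}

We define the success event through a copy of the algorithm that has the same noise
but no abort rule. In this copy, any update that is undefined is skipped. Its
\emph{windows} are each agent's epochs, first halves of epochs, and \texttt{DFW}
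segments. A window in epoch $k$ has length at least $\tau_k/(16N)$. The burn-in
ensures that this is at least $C\ell$, that $\sigma_k\le1$, and that $d_z\le T$.
Whether a window is regular is known at its start.

Call a \texttt{DFW} step \emph{regular} if its $H$ second segments are regular and
$\norm{\hat\theta_h}\le\norm{m_h}+1$ for all $h$. Consider such a step in epoch $k$,
and condition on the past at the start of these segments. The matrices
$\one_{\cG_h}\xi_h\hat\theta_h^\top$ are then independent. By Lemma~\ref{lem:bias},
their norms are at most $C\sqrt{\ell/\tau_k}/\sigma_k$, and their means have norm at
most $C\ell/\tau_k$. Apply Hoeffding's inequality to each entry. With probability at
least $1-(HT)^{-4}$,
\begin{equation}\label{eq:noise}
4\eta\Big\|\frac1H\sum_h\one_{\cG_h}\xi_h\hat\theta_h^\top\Big\|\le\frac{\zeta_k}N,
\qquad
\zeta_k\triangleq C_1\ell\Big(\frac1{\sigma_k\sqrt{\tau_kH}}+\tau_k^{-3/4}\Big),
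\end{equation}
where $C_1$ is a value of $C$ that we now fix. We weakened $\tau_k^{-1}$ to
$\tau_k^{-3/4}$ so that, $\sigma_k$ being nonincreasing,
$\zeta_k\le2^{3/4}\zeta_{k+1}$.

Let $\cE$ be the event that
\begin{itemize}
\item every entry of every $w_t^{(h)}$ and $g_t^{(h)}$ is at most $\sigma\sqrt{8\ell}$
in absolute value;
\item $\cG$ holds in every regular window;
\item \eqref{eq:noise} holds in every regular step.
\end{itemize}
There are $HTd_z$ entries, at most $3HT$ windows and at most $T$ steps. Each fails
with probability at most $2(HT)^{-4}$, so $\mathbb P(\cE^c)\lesssim T^{-2}$.

\begin{lemma}\label{lem:success}
In the setting of either theorem, the following hold on $\cE$. The algorithm never
aborts, every window is regular, and $d(\hat\Phi_k)\le D_k\triangleq a_k+12\zeta_k$
for all $k$. Each controller update satisfies Lemma~\ref{lem:ls} with $e=e_k$ and has
squared model error at most $P^{-11}/6000$.
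\end{lemma}

\begin{proof}
\emph{Burn-in.} Let $\beta=\frac13$ for Theorem~\ref{thm:hard} and $\beta=\frac12$
for Theorem~\ref{thm:easy}. All the schedules satisfy
$\sigma_k^2\ge(\tau_kH)^{-\beta}$ and $1/e_k\le C\sqrt{\tau_k}$. Substituting
$e_k=\sigma_k^2$ or $e_k=\alpha^2$, respectively, gives
\begin{equation}\label{eq:zeta}
\zeta_k^2/e_k\le C\ell^2\big((\tau_kH)^{-\beta}+\tau_k^{-1}\big).
\end{equation}
Since $\ell\le\log(3H)\log T$, the hypothesis on $\tw$ gives
$\tau_1\ge C\ell^{2/\beta}$. By enlarging the constant in that hypothesis, we can
make \eqref{eq:zeta} and $\ell/\sqrt{\tau_1}$ smaller than any prescribed $1/C$.

Next, $a_k^2/e_k$ is nonincreasing, because $e_{k+1}\ge\rho^Ne_k$. Also $e_1\le P$
and $x_b^4\ge P^8\Psi^4d_z^2$. Assumption~\ref{as:init} and the burn-in therefore give
\[
\frac{D_k^2}{e_k}\le\frac{2d(\Phi_0)^2}{e_1}+\frac{288\zeta_k^2}{e_k}
\le\frac3{C_\gamma^2P^{17}\Psi^4d_z^2\kappa}.
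\]
In Theorem~\ref{thm:easy} this implies $D_k\le\alpha/(8\sqrt P)$.

Suppose the agents compute $\hat\theta_h=\mathtt{LS}(\Phi)$ on regular windows in
epoch $k$, with $d(\Phi)\le D_k$. Then Lemma~\ref{lem:ls} applies with $e=e_k$, and
on $\cE$
\[
\norm{\Phi\hat\theta_h-m_h}^2\lesssim
\frac{\norm{m_h}^2}{C_\gamma^2P^{13}\Psi^2d_z^2\kappa}+\frac{C\ell}{\sqrt{\tau_1}} .
\]
Use \eqref{eq:const} and
$\frac1H\sum_h\norm{m_h}^2\le d_\theta\lambda_+\le d_z^2\kappa\lambda_-$. For
$C_\gamma$ and the burn-in large enough, we obtain
\begin{equation}\label{eq:fit}
\max_h\norm{\Phi\hat\theta_h-m_h}^2\le\frac{P^{-11}}{6000},\qquad
\frac1H\sum_h\norm{\Phi\hat\theta_h-m_h}^2\le\frac{\lambda_-}{2500}.
\end{equation}

\emph{Induction.} We show that every agent's gains $\hat K_2,\dots,\hat K_k$ are
near-optimal and that $d(\hat\Phi_k)\le a_k+11\zeta_k$. This holds for $k=1$; assume
it for $k$.

On $\cE$, each disturbance $w_t+\sigma_jB_\star g_t$ has norm at most
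$4\Psi\sigma\sqrt{d_z\ell}$. By Lemma~\ref{lem:stab}, every state through epoch $k$
has norm at most $3P^2$ times this, which is $\bar x$. So all windows of epoch $k$
are regular. The first bound in \eqref{eq:fit} then makes $\hat K_{k+1}$
near-optimal.

Consider a \texttt{DFW} step from $\Phi$ with $d(\Phi)\le D_k$. By \eqref{eq:fit}, the
step is regular and Lemma~\ref{lem:dfw} applies. With \eqref{eq:noise} this gives
$d(\Phi_+)\le\rho\,d(\Phi)+\zeta_k/N$. After $j\le N$ steps the error is therefore at
most $\rho^j(a_k+11\zeta_k)+j\zeta_k/N\le D_k$, so the argument covers all $N$ steps.
It ends with
\[
d(\hat\Phi_{k+1})\le a_{k+1}+6.5\,\zeta_k\le a_{k+1}+11\zeta_{k+1},
\]
which completes the induction.

Finally, Assumption~\ref{as:abort} gives $\bar x^2<x_b^2\log T$, because
$144\cdot1001<400^2$. All gains have norm below $\sqrt P\le K_b$. So on $\cE$ the true
algorithm never aborts and coincides with its copy.
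\end{proof}

\section{Synthesizing the Regret Bounds}\label{app:sum}

\begin{proof}[Proof of Theorems~\ref{thm:hard} and~\ref{thm:easy}]
Fix an agent. By \eqref{eq:regret}, it suffices to bound the expectation of
$\sum_t\norm{u_t-K_\star x_t}_W^2$.

\emph{Failure event.} Let $\bar w=\max_{t\le T}\norm{[w_t;g_t]}$. Sub-Gaussian tails
give $\E\bar w^4\le C\log^2T$. All states and inputs have norm at most
$C(x_bK_b\sqrt{\log T}+\bar w)$. This follows from the abort rule up to and including
the time of an abort, and from Lemma~\ref{lem:stab} for $K_0$ afterwards. In
particular, the second moments needed for \eqref{eq:regret} are finite. By
Cauchy--Schwarz, $\cE^c$ contributes at most
\[
CT\,\mathbb P(\cE^c)^{1/2}x_b^2K_b^2\log T\le Cx_b^2K_b^2\log T .
\]

\emph{Success event.} In epoch $k$ we have
$u_t-K_\star x_t=[\hat K_k-K_\star\ \ \sigma_kI]\,y_t$. Apply Lemma~\ref{lem:gram} to
the whole epoch, and use $\tr W\le2d_uP\Psi^2$. On $\cE$, the epoch contributes at most
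\[
8P^2\Psi^2\tau_k\Big(\norm{W^{1/2}(\hat K_k-K_\star)}_F^2+2d_uP\Psi^2\sigma_k^2\Big).
\]
For $k=1$ the squared norm is at most $C$. For later epochs, \eqref{eq:gap} and
Lemmas~\ref{lem:sf}, \ref{lem:ls} and~\ref{lem:success} give
\[
\E\Big[\one_\cE\norm{W^{1/2}(\hat K_{k+1}-K_\star)}_F^2\Big]
\lesssim\frac{P^9d_\theta}{\tau_ke_k}+\frac{CD_k^2}{e_k}.
\]
Here we used $\nu\ge0$ and the bound on its conditional mean, with $n\ge\tau_k/4$.

Now $\tau_ka_k\le\tau_1$, $a_k/e_k\le C$ and $\ell^2\le\tau_1$, and there are
$O(\log T)$ epochs. Together with \eqref{eq:zeta}, these give
\[
\sum_k\frac{\tau_kD_k^2}{e_k}\le C\tau_1\log T+C\ell^2\,\frac{T^{1-\beta}}{H^\beta}.
\]
Adding up all contributions,
\begin{equation}\label{eq:master}
\E\cR_T\lesssim P^{11}\Psi^4\sum_k\Big(d_u\tau_k\sigma_k^2+\frac{d_\theta}{e_k}\Big)
+C\ell^2\,\frac{T^{1-\beta}}{H^\beta}+C(\tau_1+x_b^2K_b^2)\log T .
\end{equation}

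\emph{The schedules.} Bound each maximum by a sum, and add the geometric series. For
Theorem~\ref{thm:hard}, the sum in \eqref{eq:master} is
\[
\lesssim\sqrt{d_\theta d_uT}+d_uT^{3/4}H^{-1/5}+d_u\tau_1\log T,
\]
and $T^{1-\beta}H^{-\beta}=T^{2/3}H^{-1/3}\le T^{3/4}H^{-1/5}$. For the retuned
schedule, the middle term is $d_uT^{2/3}H^{-1/3}$ instead. For
Theorem~\ref{thm:easy}, the sum is at most $C(\sqrt{T/H}+\tau_1\log T)$, and
$T^{1-\beta}H^{-\beta}=\sqrt{T/H}$.

It remains to absorb $C\tau_1\log T$. If $\tau_1\le\sqrt{T/H}$, it is covered by the
last term of each claimed bound. Otherwise $T\le H\tw^2\log^{18}T$, so
$\log T\lesssim\log(3H\tw)$, and it is covered by the first term.
\end{proof}

\end{document}
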